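# A short proof of the elicitability of the Lambda value at risk, with notes on robustness and consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Lambda value at risk ($\Lambda VaR$) replaces the confidence level of $VaR$ by a function $\Lambda$. Burzoni, Peri and Ruffo (2017) proved that it is elicitable on the distributions that cross $\Lambda$ once, by studying the one-sided derivatives and the local minima of the expected score. We obtain their theorem, with the same score and on the same class, from a single exchange of integrals over a bounded interval. We also show that the theorem implies this exchange in turn. Short proofs of their robustness and consistency results are included. The consistency result needs a correction: it holds if and only if $\Lambda$ has no downward jump.

*JEL Classification:* C13, D81, G17

## 1. Introduction

A risk measure used in practice has to be estimated from data, and its forecasts have to be checked against outcomes. The value at risk is well suited to both tasks. Frittelli, Maggis and Peri (2014) generalized it by letting the confidence level depend on the size of the loss:
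$$\Lambda VaR(F):=-\inf\{x\in\mathbb R: F(x)>\Lambda(x)\}.$$
Burzoni, Peri and Ruffo (2017), hereafter BPR, studied the robustness, elicitability and consistency of this risk measure.

Our main purpose is to simplify the proof of their *elicitability* theorem (BPR, Theorem 8), which extends a result of Bellini and Bignozzi (2015) for continuous decreasing $\Lambda$. For increasing $\Lambda$ the expected score need not be convex, so a first-order condition does not locate its global minimum. BPR compute both one-sided derivatives by dominated convergence, establish continuity, and then exclude all other local minima. We compare two forecasts directly: their expected scores differ by the signed area between $F$ and $\Lambda$. Minimality and uniqueness follow together, with no derivative, limit or local analysis.

The device is a classical one. Building a score by integrating an identification function goes back to Osband (1985); see Gneiting (2011) and Steinwart et al. (2014). For constant $\Lambda$, our formula is a form of the identity of Knight (1998) and of the mixture representation of Ehm et al. (2016).

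Two later works treat the elicitability of $\Lambda VaR$. Ince et al. (2025) use one-sided derivatives and first-order conditions for convex scores. The closest work is Bellini and Liebrich (2026), who extend the theorem of BPR to every measurable $\Lambda$. Our proof covers measurable $\Lambda$ too, but that extension is theirs. We know it only from the account in their introduction, so we cannot exclude that their proof uses the same identity, and we claim no priority over it. We do show that our one analytic step is a consequence of the theorem, so every proof establishes it at least implicitly (Remark 4).

We also treat the other two properties. For *robustness* (BPR, Proposition 5), a subsequence argument replaces the construction of a uniform gap between $F$ and $\Lambda$. For *consistency* in the sense of Davis (2016) (BPR, Theorem 19), a second moment bound replaces the probability integral transform and the quadratic variation estimates. That theorem fails when $\Lambda$ has a downward jump, and we prove it in all other cases.

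Section 2 fixes the notation. Sections 3, 4 and 5 deal with robustness, elicitability and consistency, and can be read independently of one another.

## 2. Notations and definitions

We write $\mathcal D$ for the set of right-continuous distribution functions on $\mathbb R$, and $\mathcal D_1$ for those with a finite first moment. Under $\mathbb E_F$, the random variable $Y$ has distribution $F$. We set $u^-:=\max(-u,0)$ and denote left limits by $f(x^-)$. Integrals are oriented, that is, $\int_a^b=-\int_b^a$.

**Definition 1.** Let $\Lambda:\mathbb R\to[\lambda^m,\lambda^M]$ be monotone and right-continuous, with $0<\lambda^m\le\lambda^M<1$. For $F\in\mathcal D$, set
$$T_\Lambda(F):=\inf\{x\in\mathbb R:F(x)>\Lambda(x)\},\qquad \Lambda VaR(F):=-T_\Lambda(F).$$

These hypotheses on $\Lambda$ are in force throughout. The bounds on $\Lambda$ make $t:=T_\Lambda(F)$ finite. The definition of the infimum and right-continuity give
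$$F(x)\le\Lambda(x)\ \text{ for all } x<t,\qquad F(t)\ge\Lambda(t).\tag{1}$$

## 3. Robustness

Let $d$ be the Lévy metric. Recall that $d(G_n,F)\to0$ if and only if $G_n(x)\to F(x)$ at every continuity point $x$ of $F$. The historical estimator of a risk measure $\rho$ is the value of $\rho$ at the empirical distribution. Let $\mathcal L_n(G)$ be its law for an i.i.d. sample of size $n$ from $G$.

Following Cont et al. (2010), the estimator is *$\mathcal C$-robust at $F$* if for every $\varepsilon>0$ there are $\delta>0$ and $n_0$ such that
$$G\in\mathcal C,\quad d(F,G)\le\delta,\quad n\ge n_0\quad\Longrightarrow\quad d(\mathcal L_n(F),\mathcal L_n(G))\le\varepsilon.$$
Like BPR, we use Hampel's theorem (Hampel 1971; Cont et al. 2010): if $\rho:(\mathcal D,d)\to\mathbb R$ is continuous at $F$, then its historical estimator is $\mathcal C$-robust at $F$ for every $\mathcal C\subseteq\mathcal D$.

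The class $\mathcal C_\Lambda$ of BPR consists of the $F\in\mathcal D$ with the following property: whenever $F(x)=\Lambda(x)$ or $F(x^-)=\Lambda(x)$, we have $F>\Lambda$ on some interval $(x,x+\varepsilon)$. For such an $F$,
$$F(s)\ge\Lambda(s)\quad\Longrightarrow\quad s\ge T_\Lambda(F).\tag{2}$$
We test convergence at continuity points, as Bellini and Peri (2022) do for non-increasing $\Lambda$. Bellini and Liebrich (2026) characterize weak continuity for general $\Lambda$.

**Proposition 2** (BPR, Proposition 5). *If $\Lambda$ is continuous, then $\Lambda VaR:\mathcal D\to\mathbb R$ is continuous at every $F\in\mathcal C_\Lambda$. Its historical estimator is therefore $\mathcal C_\Lambda$-robust at every such $F$.*

*Proof.* Let $d(G_n,F)\to0$, and put $t:=T_\Lambda(F)$ and $t_n:=T_\Lambda(G_n)$.

Fix $\varepsilon>0$. We have $F>\Lambda$ at some point of $[t,t+\varepsilon)$, hence on a subinterval by right-continuity, hence at a continuity point $x<t+\varepsilon$ of $F$. For large $n$ we get $G_n(x)>\Lambda(x)$, so $t_n\le x$. Thus $\limsup t_n\le t$.

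Suppose that $t_n\to s\in[-\infty,t)$ along a subsequence. Along it, for every continuity point $x>s$ of $F$, (1) gives
$$F(x)=\lim G_n(x)\ge\liminf G_n(t_n)\ge\liminf\Lambda(t_n).$$
Let $x\downarrow s$. If $s=-\infty$, we obtain $0\ge\lambda^m$, which is false. Otherwise we obtain $F(s)\ge\Lambda(s)$, which contradicts (2). Hence $t_n\to t$. ∎

## 4. Elicitability

A scoring function $S:\mathbb R^2\to[0,\infty)$ assigns the penalty $S(x,y)$ to a forecast $x$ when the outcome is $y$. A functional $T$ is *elicitable on $\mathcal M$ with score $S$* if, for every $F\in\mathcal M$, the map $x\mapsto\mathbb E_F[S(x,Y)]$ is finite and has $T(F)$ as its unique minimizer (Gneiting 2011). BPR consider the class
$$\mathcal M_\Lambda:=\{F\in\mathcal D_1:\ \text{for some }\bar x,\ \ F<\Lambda\text{ on }(-\infty,\bar x)\ \text{ and }\ F>\Lambda\text{ on }(\bar x,\infty)\}.$$
Here $\bar x=T_\Lambda(F)$, because the set $\{F>\Lambda\}$ is either $(\bar x,\infty)$ or $[\bar x,\infty)$.

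**Theorem 3** (BPR, Theorem 8). *For every $\Lambda$ as in Definition 1, $T_\Lambda$ is elicitable on $\mathcal M_\Lambda$ with score*
$$S(x,y)=(y-x)^--\int_y^x\Lambda(t)\,dt.$$

*Proof.* Since $(y-x)^-=\int_y^x\mathbf 1_{(y\le t)}\,dt$, we have
$$S(x,y)=\int_y^x\big(\mathbf 1_{(y\le t)}-\Lambda(t)\big)\,dt.\tag{3}$$
In particular $0\le S(x,y)\le|x-y|$, so expected scores are finite for $F\in\mathcal M_\Lambda$. By (3) and Fubini's theorem, applied to a bounded function on a bounded interval,
$$\mathbb E_F[S(x,Y)]-\mathbb E_F[S(\bar x,Y)]=\mathbb E_F\int_{\bar x}^x\big(\mathbf 1_{(Y\le t)}-\Lambda(t)\big)\,dt=\int_{\bar x}^x\big(F(t)-\Lambda(t)\big)\,dt.\tag{4}$$
For $t\ne\bar x$, the difference $F(t)-\Lambda(t)$ has the sign of $t-\bar x$. Hence the last integral is strictly positive for every $x\neq\bar x$. ∎

**Remark 4.** The only analytic step above is the identity
$$\mathbb E_F\int_a^b\mathbf 1_{(Y\le t)}\,dt=\int_a^bF(t)\,dt,\qquad a<b.\tag{5}$$
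Conversely, the statement of Theorem 3 implies (5) for every $F\in\mathcal D$.

To see this, note that neither side of (5) changes when $Y$ is replaced by $\min(\max(Y,a),b)$. Moreover, both sides are affine in $F$, and they agree on point masses. Averaging with the point masses at $a$ and $b$, we may therefore assume that $F$ is concentrated on $[a,b]$ and has mass at least $1/3$ at each endpoint. For $0<\varepsilon<1/3$, the functions
$$\Lambda_1:=\max(F,1/3)-\varepsilon,\qquad\Lambda_2:=\min(F,2/3)+\varepsilon$$
satisfy Definition 1. We have $F\in\mathcal M_{\Lambda_1}$ with $\bar x=a$, and $F\in\mathcal M_{\Lambda_2}$ with $\bar x=b$.

Let $L$ be the left side of (5). For the score built on $\Lambda_i$, the definition of $S$ gives $\mathbb E_F[S(b,Y)-S(a,Y)]=L-\int_a^b\Lambda_i\,dt$. By Theorem 3 this is positive for $i=1$ and negative for $i=2$, that is,
$$\int_a^b(F-\varepsilon)\,dt<L<\int_a^b(F+\varepsilon)\,dt.$$
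Letting $\varepsilon\downarrow0$ gives (5).

**Remark 5.** The proof of Theorem 3 uses neither the monotonicity nor the right-continuity of $\Lambda$. It applies unchanged to any measurable $\Lambda:\mathbb R\to[0,1]$, the setting of Bellini and Liebrich (2026). The moment condition can be removed as for quantiles (see Davis 2016, Section 3.1.2). Replacing $dt$ by $e^{-|t|}dt$ in (3) and (4) gives a score with values in $[0,2]$, and the sign argument is unaffected.

Identity (4) holds for every $F\in\mathcal D_1$, with any real number in place of $\bar x$. It therefore also determines exactly where the score $S$ works.

**Corollary 6.** *Let $F\in\mathcal D_1$. Then $T_\Lambda(F)$ is the unique minimizer of $x\mapsto\mathbb E_F[S(x,Y)]$ if and only if*
$$\int_{T_\Lambda(F)}^x(F-\Lambda)\,dt>0\quad\text{for all }x\ne T_\Lambda(F).$$

This condition is strictly weaker than a single crossing.

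**Example 7.** Let $\Lambda=1/4$ on $(-\infty,2)$ and $\Lambda=3/4$ on $[2,\infty)$. Let $F$ put mass $1/2$ at each of $0$ and $3$. On the intervals $(-\infty,0)$, $[0,2)$, $[2,3)$ and $[3,\infty)$, the function $F-\Lambda$ equals $-1/4$, $1/4$, $-1/4$ and $1/4$ respectively. Thus $F\notin\mathcal M_\Lambda$. However, $T_\Lambda(F)=0$ and $\int_0^x(F-\Lambda)\,dt>0$ for all $x\ne0$.

## 5. Consistency

In the framework of Davis (2016), the distribution of the outcome may change at every date. Let $(Y_k)_{k\ge1}$ be the coordinate process on $\mathbb R^{\mathbb N}$, and let $(\mathcal F_k)$ be its natural filtration, with $\mathcal F_0$ trivial. Given a model $\mathbb P$, let $F_k$ be a regular conditional distribution function of $Y_k$ given $\mathcal F_{k-1}$, and put $T_k:=T_\Lambda(F_k)$. The class $\mathcal P^0$ consists of the models under which every $F_k$ is almost surely continuous.

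Set $l(x,y):=\Lambda(x)-\mathbf 1_{(y\le x)}$, which is the negative of the integrand in (3). We say that $\Lambda VaR$ is *$(l,n,\mathcal P^0)$-consistent* if, almost surely under every $\mathbb P\in\mathcal P^0$,
$$\mathbb E[l(T_k,Y_k)\mid\mathcal F_{k-1}]=0\ \text{ for all }k,\qquad\frac1n\sum_{k=1}^nl(T_k,Y_k)\to0.\tag{6}$$

Theorem 19 of BPR asserts (6) with no hypothesis on $\Lambda$ beyond Definition 1. Its proof uses the equality $F_k(T_k)=\Lambda(T_k)$. This equality holds when both functions are continuous, as Corbetta and Peri (2018) note, but it can fail at a downward jump of $\Lambda$. The next theorem gives the exact condition. The martingale viewpoint is that of Davis and BPR, and the passage through perfect squares is Rajchman's classical argument (see Chung 2001, Section 5.1).

**Theorem 8.** *$\Lambda VaR$ is $(l,n,\mathcal P^0)$-consistent if and only if $\Lambda(x^-)\le\Lambda(x)$ for all $x$, that is, if and only if $\Lambda$ is non-decreasing or continuous.*

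*Proof.* Assume the condition and fix $\mathbb P\in\mathcal P^0$. By (1), almost surely,
$$\Lambda(T_k)\le F_k(T_k)=F_k(T_k^-)\le\Lambda(T_k^-)\le\Lambda(T_k),$$
so $F_k(T_k)=\Lambda(T_k)$. The variable $T_k$ is $\mathcal F_{k-1}$-measurable, since right-continuity gives
$$\{T_k<x\}=\bigcup_{q\in\mathbb Q,\ q<x}\{F_k(q)>\Lambda(q)\}.$$
It may therefore be substituted into the regular conditional distribution:
$$\mathbb P(Y_k\le T_k\mid\mathcal F_{k-1})=F_k(T_k)=\Lambda(T_k).$$
This is the first part of (6).

Consequently, $M_n:=\sum_{k\le n}l(T_k,Y_k)$ has orthogonal increments of absolute value at most $1$, and $\mathbb E[M_n^2]\le n$. It follows that
$$\mathbb E\sum_{m\ge1}\Big(\frac{M_{m^2}}{m^2}\Big)^2\le\sum_{m\ge1}\frac1{m^2}<\infty,$$
so $M_{m^2}/m^2\to0$ almost surely. For $m^2\le n<(m+1)^2$ we have $|M_n|/n\le(|M_{m^2}|+2m)/m^2$. This proves the second part of (6).

Conversely, suppose that $\Lambda(a^-)>\Lambda(a)$ for some $a$. Being monotone, $\Lambda$ is then non-increasing. Choose a normal distribution $F$ with $\Lambda(a)<F(a)<\Lambda(a^-)$, and let the $Y_k$ be i.i.d. with distribution $F$. This model belongs to $\mathcal P^0$. For $x<a$ we have $F(x)<\Lambda(a^-)\le\Lambda(x)$, so $T_k=a$ for every $k$. By the strong law of large numbers, the average in (6) converges to $\Lambda(a)-F(a)<0$. ∎

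## 6. Conclusions

The elicitability of $\Lambda VaR$ reduces to one fact: the expected cost of a wrong forecast is the signed area between $F$ and $\Lambda$, taken from the correct forecast to the wrong one. This proves the theorem of BPR in full, uses no regularity of $\Lambda$ beyond measurability, and identifies all the distributions in $\mathcal D_1$ for which their score works.

Robustness and consistency both rest on the two inequalities in (1). In a backtest based on counting violations, $\Lambda$ should be chosen without downward jumps. Otherwise even correct forecasts can be violated more often than $\Lambda$ predicts.
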